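\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\title{Exponential Convergence of Disambiguation\\ without the Non-Ambiguity Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In partial labelling, each training input comes with a set of candidate labels. Cabannes, Bach and Rudi (2021) select one label per set through a global nearest-neighbor criterion. They prove exponential convergence when labels are deterministic, every input is non-ambiguous, and classes are separated. We show that, once the target is well defined, the same algorithm can converge exponentially fast if and only if classes are separated. Labels may be noisy, whole regions may be unlabelled, and no hard margin or smoothness of the noise is required. In this regime, a linear program solves the non-convex disambiguation problem exactly, except with exponentially small probability. We also find the minimax exponent under the original assumptions, and the polynomial rate of the algorithm when classes touch.
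\end{abstract}

\section{Introduction}

Precise labels are often out of reach while partial information is cheap: an annotator who cannot name a bird may still rule out most species. \emph{Partial labelling} models this by attaching a set of candidate labels to each training input. A natural strategy is to \emph{disambiguate}, that is, to pick one candidate per set so that nearby inputs agree, and then to learn from the completed dataset.

\citet{CBR21} cast this strategy as a global optimization problem and proved that it converges exponentially fast. Their theorem rests on a non-ambiguity assumption, which forbids both label noise and unlabelled regions. Under it, the optimal cost is typically zero, so each neighborhood can be examined on its own. Without it, every selected label may depend on the entire sample. They leave open what the algorithm does in that case, whether a cluster-wise assumption would suffice, and how rates deteriorate on harder problems. Moreover, their guarantee concerns the global minimizer of a non-convex objective, which they approach by heuristics.

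We address these questions for the same algorithm.
\begin{itemize}
\item In Section~\ref{sec:exp}, we prove our main result. For a well-defined target, separation of classes is necessary and sufficient for exponential rates.
\item In Section~\ref{sec:sharp}, we give explicit bounds that allow noise. With window weights, their exponent cannot be improved by any estimator.
\item In Section~\ref{sec:touch}, we let classes touch. The algorithm then treats a problem of smoothness $\beta$ as if its smoothness were $\beta/(1+\beta)$, and this loss is unavoidable.
\item In Section~\ref{sec:optim}, we show that a linear relaxation is tight, so that the exponential rates are achieved in polynomial time.
\end{itemize}
Sections~\ref{sec:setup} and~\ref{sec:algo} recall the setting and the algorithm. Section~\ref{sec:related} discusses earlier work, and Appendix~\ref{app} contains complete proofs.

\section{Disambiguation of Partial Labelling}
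\label{sec:setup}

Let $(\X,d)$ be a compact metric space with open balls $B(x,r)$, and let $\Y$ be a finite set of $m\geq2$ labels. The loss $\ell:\Y^2\to[0,1]$ vanishes exactly on the diagonal, and $\ell_0$ is its smallest positive value. We observe $n$ independent copies $(X_i,S_i)$ of a pair $(X,S)\sim\nu$, where $S$ is a non-empty subset of $\Y$. We take $\X$ to be the support of the marginal $\nu_\X$.

\begin{definition}[Solutions, after \citealp{CRB20}]
A distribution $\mu$ on $\X\times\Y$ is \emph{compatible} with $\nu$ if there is a triple $(X,Y,S)$ with $(X,Y)\sim\mu$, $(X,S)\sim\nu$ and $Y\in S$ almost surely. A \emph{solution} is a pair $(\mu^*,f^*)$ minimizing $\E_\mu[\ell(f(X),Y)]$ over compatible $\mu$ and measurable $f:\X\to\Y$. A map is \emph{optimal} if it belongs to a solution.
\end{definition}

Solutions are described by the infimum loss. Set
\[
L(z,s)=\min_{y\in s}\ell(z,y),\qquad g_z(x)=\E[L(z,S)\mid X=x],\qquad g_*(x)=\min_{z\in\Y} g_z(x).
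\]
Every compatible $\mu$ satisfies $\E_\mu[\ell(f(X),Y)\mid X]\geq g_{f(X)}(X)$, with equality when $Y$ minimizes $\ell(f(X),\cdot)$ over $S$. Hence, for compatible $\mu$,
\begin{equation}\label{eq:sol}
(\mu,f)\text{ is a solution}\iff \E_\mu[\ell(f(X),Y)\mid X]=g_*(X)\text{ almost surely},
\end{equation}
and $f$ is optimal if and only if $g_{f(x)}(x)=g_*(x)$ almost everywhere. There may be many optimal maps. On an unlabelled region, where $S=\Y$, every prediction is optimal.

\section{Learning Algorithm}
\label{sec:algo}

Given weights $\alpha_j(x)$, the algorithm of \citet{CBR21} first computes
\begin{equation}\label{eq:dis}
(\hat{\mathbf z},\hat{\mathbf y})\in\argmin_{\mathbf z\in\Y^n,\ \mathbf y\in\prod_j S_j}H(\mathbf z,\mathbf y),
\qquad H(\mathbf z,\mathbf y)=\sum_{i,j=1}^n\alpha_j(X_i)\,\ell(z_i,y_j),
\end{equation}
and then predicts
\begin{equation}\label{eq:est}
f_n(x)\in\argmin_{z\in\Y}\sum_{j=1}^n\alpha_j(x)\,\ell(z,\hat y_j).
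\end{equation}
Ties between minimizers are broken by an arbitrary fixed order.

\paragraph{Weighting schemes.} The weights are uniform on a set of indices $N(x)$, and zero if this set is empty.
\begin{itemize}
\item For \emph{nearest neighbors}, $N(x)$ indexes the $k$ inputs closest to $x$. As in the original analysis we exclude distance ties, by assuming that each sphere $\{x':d(x,x')=t\}$, $t\geq0$, has zero mass.
\item For the \emph{window} of radius $h$, $N(x)=\{j:d(x,X_j)<h\}$.
\end{itemize}
In both cases $i\in N(X_i)$.

\section{Consistency Results}
\label{sec:stat}

Fix a solution $(\mu^*,f^*)$ and let $\mathcal R(f)=\E_{\mu^*}[\ell(f(X),Y)]$. We study the excess risk and the probability of disagreement at an independent test input,
\[
\mathcal E(f_n)=\E\,\mathcal R(f_n)-\mathcal R(f^*),\qquad \mathcal P(f_n)=\Pbb(f_n(X)\neq f^*(X)).
\]
Since $\ell\in[0,1]$, we have $0\leq\mathcal E(f_n)\leq\mathcal P(f_n)$.

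A map is \emph{$(h,p)$-separated} if it is constant on every ball of radius $h$, and all these balls have mass at least $p$. By compactness, a map from $\X$ to $\Y$ is $(h,p)$-separated for some $h,p>0$ if and only if it is continuous.

The result we improve is Theorem~4 of \citet{CBR21}. It assumes a minimal mass condition on $\nu_\X$, a Lipschitz condition on the conditional distribution of $Y$ under $\mu^*$, and \emph{non-ambiguity} of degree $\eta<1$:
\begin{equation}\label{eq:na}
\Pbb(f^*(x)\in S\mid X=x)=1,\qquad \Pbb(z\in S\mid X=x)\leq\eta\qquad\text{for all }x\text{ and }z\neq f^*(x).
\end{equation}
Those conditions make $f^*$ $(h,p)$-separated. The conclusion is that, for $k<np/4$ and a constant $C_\ell$ depending on the loss,
\begin{equation}\label{eq:old}
\mathcal E(f_n)\leq C_\ell\left((n+1)e^{-np/16}+m\eta^k\right).
\end{equation}

\subsection{Learnability assumptions}

We replace those conditions with two qualitative requirements, which say that the target is well defined.

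\begin{assumption}[No tie after disambiguation]\label{ass:tie}
If $(\mu,f)$ and $(\mu,f')$ are solutions with the same $\mu$, then $f=f'$ almost everywhere.
\end{assumption}

\begin{assumption}[Identifiability]\label{ass:id}
At most one optimal map is continuous.
\end{assumption}

Both hold when the optimal map is unique almost everywhere, and in particular under Eq.~\eqref{eq:na}. They also allow infinitely many optimal maps. To work with Assumption~\ref{ass:tie}, we introduce an infimum loss for \emph{pairs} of predictions,
\[
L_2(z,z',s)=\tfrac12\min_{y\in s}\left[\ell(z,y)+\ell(z',y)\right],\qquad
G_{zz'}(x)=\E[L_2(z,z',S)\mid X=x]-g_*(x).
\]
Since $2L_2(z,z',s)\geq L(z,s)+L(z',s)$, we have $0\leq G_{zz'}\leq1$. Moreover, $G_{zz}=g_z-g_*$.

\begin{lemma}[Cost of disagreement]\label{lem:pair}
Assumption~\ref{ass:tie} holds if and only if $G_{zz'}>0$ almost everywhere for all $z\neq z'$. In particular, it holds if almost every $x$ has one of the following properties: $z\mapsto g_z(x)$ has a unique minimizer; $g_*(x)=0$; or $\Pbb(S=\Y\mid X=x)>0$.
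\end{lemma}

The proof is in Appendix~\ref{proof:pair}.

\subsection{Exponential convergence rates}
\label{sec:exp}

\begin{theorem}[Characterization of exponential rates]\label{thm:main}
Use nearest-neighbor weights, and let Assumptions~\ref{ass:tie} and~\ref{ass:id} hold.
\begin{enumerate}
\item[(i)] Suppose that $f^*$ is continuous, say $(h,p)$-separated. For every $\kappa\in(0,p)$ there are $C,c>0$, depending on $\nu$, $\ell$ and $\kappa$, such that with $k=\lceil\kappa n\rceil$,
\[
\mathcal E(f_n)\leq\sup_{x\in\X}\Pbb(f_n(x)\neq f^*(x))\leq Ce^{-cn}\qquad\text{for all }n.
\]
\item[(ii)] If $f^*$ is not almost everywhere equal to a continuous map, then for every sequence $(k_n)$,
\[
\limsup_{n\to\infty}\,n^{-1}\log\mathcal E(f_n)=0.
\]
\end{enumerate}
\end{theorem}

\paragraph{Idea of the proof.} Two predictions $z_i,z_{i'}$ that share a neighbor $j$ must be served by the same label $y_j$. This bounds $H$ from below by a sum of pairwise costs, with equality at $f^*$. In expectation over the sets, a wrong label must pay somewhere: either it stops spreading, which is charged by Lemma~\ref{lem:pair}, or it reaches a region where it is suboptimal. The expected cost therefore grows linearly with the number of wrong predictions. The fluctuations also grow linearly, with a smaller slope, so the minimizer has no wrong prediction at all. For (ii), at a subexponential cost in probability, all points near a class boundary have the same neighbors. The full proofs are in Appendices~\ref{proof:main} and~\ref{proof:converse}.

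\medskip
Assumption~\ref{ass:tie} can be enforced by discarding a little supervision.

\begin{corollary}[Identifiability is enough]\label{cor:erase}
Suppose only that exactly one optimal map $f^*$ is continuous. Fix $\theta\in(0,1)$ and, before running the algorithm, replace each $S_i$ by $\Y$ independently with probability $\theta$. Then the conclusion of Theorem~\ref{thm:main}(i) holds, with constants that also depend on $\theta$.
\end{corollary}

\begin{proof}
Since $L(z,\Y)=0$, erasure multiplies every $g_z$ by $1-\theta$ and preserves the optimal maps. The new distribution satisfies Assumption~\ref{ass:tie} by Lemma~\ref{lem:pair}. Theorem~\ref{thm:main}(i) bounds the probability of disagreement, which dominates the excess risk under the original $\mu^*$.
\end{proof}

\subsection{The optimal exponent}
\label{sec:sharp}

Explicit constants are available when every input is informative. We extend the ambiguity degree to noisy labels through a Chernoff coefficient,
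\[
\rho=\inf_{\lambda\geq0}\rho_\lambda,\qquad
\rho_\lambda=\esssup_x\max_{z\neq f^*(x)}\E\left[e^{-\lambda(L(z,S)-L(f^*(x),S))}\,\middle|\,X=x\right].
\]
Under Eq.~\eqref{eq:na}, $\rho_\lambda\leq\eta+e^{-\lambda\ell_0}$, so $\rho\leq\eta$. If instead $g_z(x)\geq g_*(x)+\gamma$ for all $x$ and $z\neq f^*(x)$, Hoeffding's lemma gives $\rho\leq e^{-\gamma^2/2}$.

\begin{theorem}[Minimax exponent]\label{thm:sharp}
Let $f^*$ be $(h,p)$-separated. Then
\begin{align}
\mathcal P(f_n)&\leq(n+1)\left[\Pbb(\mathrm{Bin}(n,p)<k)+(m-1)\rho^k\right]&&\text{for nearest neighbors},\label{eq:knn}\\
\mathcal P(f_n)&\leq(n+1)(m-1)\left(1-p(1-\rho)\right)^n&&\text{for the window of radius }h.\label{eq:win}
\end{align}
Conversely, let $p\in(0,1/2]$ and $\eta\in[0,1)$. There are two distributions satisfying the assumptions behind Eq.~\eqref{eq:old}, with these $p,\eta$ and $h=1$, such that for every $n$ and every estimator, one of them gives
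\begin{equation}\label{eq:low}
\mathcal E(f_n)\geq\tfrac12\,p\,\ell_0\left(1-p(1-\eta)\right)^n.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{proof:sharp}. The minimax exponent under the original assumptions is thus $-\log(1-p(1-\eta))$, and it is the same on the larger class of noisy problems with $\rho\leq\eta$. The exponent in Eq.~\eqref{eq:old} is at most $p\min(1/16,|\log\eta|/4)$, which is smaller by a factor of at least $3.5$ for every $\eta$.

\subsection{Rates when classes touch}
\label{sec:touch}

By Theorem~\ref{thm:main}(ii), touching classes rule out exponential rates. We quantify what remains under the usual conditions of \citet{AT07}. Let $\Delta(x)$ be the gap between the two smallest entries of $(g_z(x))_{z\in\Y}$.

\begin{assumption}[Mass, smoothness and soft margin]\label{ass:soft}
There are $q,a,c_\mu,h_1,c_g,c_a>0$ and $\beta\in(0,1]$ such that, for all $x,x',z$, all $r\leq h_1$ and all $t>0$,
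\[
\nu_\X(B(x,r))\geq c_\mu r^q,\qquad |g_z(x)-g_z(x')|\leq c_g\,d(x,x')^\beta,\qquad \nu_\X(\Delta\leq t)\leq c_at^a.
\]
\end{assumption}

\begin{theorem}[Effective smoothness]\label{thm:poly}
Use nearest-neighbor weights, and set $b=\beta/(1+\beta)$.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{ass:soft}, with $k=\lceil n^{2b/(2b+q)}\rceil$ and $n\geq2$,
\[
\mathcal E(f_n)\leq\mathcal P(f_n)\leq C(\log n)^{a/2}\,n^{-ab/(2b+q)},
\]
where $C$ depends only on $m$ and on the constants of the assumption.
\item[(ii)] Let $q$ be an integer and $a\beta\leq1$. There are $c_\mu,h_1,c_g,c_a,c>0$ such that, for all large $n$ and every $k\leq n$, some binary problem satisfying Assumption~\ref{ass:soft} has $\mathcal P(f_n)\geq c\,n^{-ab/(2b+q)}$.
\end{enumerate}
\end{theorem}

The proofs are in Appendices~\ref{proof:polyup} and~\ref{proof:polylow}. Rates thus degrade smoothly, as \citet{CBR21} expected, but the exponent is not the classical one, which has $\beta$ in place of $b$. The reason is that Eq.~\eqref{eq:dis} charges for class boundaries even where the sets carry no information. It can therefore erase thin classes that a local vote would find.

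\subsection{Discussion on assumptions}

\paragraph{Which new problems are covered?} Suppose that $\X$ has finitely many connected components, each with a single true label, and that on each component every wrong label is absent from $S$ with positive probability. Then $g_*=0$ and Theorem~\ref{thm:main}(i) applies. This is the cluster-wise extension suggested by \citet{CBR21}.

Noise can be added. Take concentric circles and the 0-1 loss. On each circle, let one arc carry noisy labels whose most likely value is the class of the circle, with an advantage that need not be bounded away from zero. Leave the rest unlabelled. Then Eq.~\eqref{eq:na} fails at every input, yet convergence is exponential.

\paragraph{What are the limits?} Assumption~\ref{ass:id} cannot be dropped, since no estimator converges to two different continuous targets. As in Eq.~\eqref{eq:old}, choosing $k$ requires a lower bound on $p$. The converses in Theorems~\ref{thm:main} and~\ref{thm:poly} concern this algorithm, whereas Eq.~\eqref{eq:low} concerns all estimators. Finally, Theorem~\ref{thm:poly}(ii) bounds $\mathcal P$ rather than $\mathcal E$.

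\section{Optimization Considerations}
\label{sec:optim}

The pairwise loss also yields a convex relaxation of Eq.~\eqref{eq:dis}. Define
\[
W_j=\sum_i\alpha_j(X_i)>0,\qquad w_{ii'j}=\alpha_j(X_i)\,\alpha_j(X_{i'})/W_j.
\]
The variables $\tau$ are a probability vector $\tau_i$ on $\Y$ for each $i$, and a coupling $\tau_{ii'}$ of $\tau_i$ and $\tau_{i'}$ for each ordered pair $(i,i')$, including $i=i'$. Consider the linear program
\begin{equation}\label{eq:lp}
\text{minimize}\qquad J(\tau)=\sum_{i,i'}\sum_{z,z'}\tau_{ii'}(z,z')\sum_jw_{ii'j}\,L_2(z,z',S_j).
\end{equation}
It has $O(n^2m^2)$ variables and constraints. Each $\mathbf z\in\Y^n$ defines a feasible point $\tau^{\mathbf z}$ made of Dirac masses.

\begin{theorem}[Tight relaxation]\label{thm:lp}
In the setting of Theorem~\ref{thm:main}(i), let $z_i^*=f^*(X_i)$. With probability at least $1-Ce^{-cn}$, the point $\tau^{\mathbf z^*}$ is the only minimizer of Eq.~\eqref{eq:lp}, and the minimizers of Eq.~\eqref{eq:dis} are exactly the pairs $(\mathbf z^*,\mathbf y)$ with $y_j\in\argmin_{y\in S_j}\ell(z^*_j,y)$ for all $j$.
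\end{theorem}

The proof is in Appendix~\ref{proof:main}. One may therefore solve Eq.~\eqref{eq:lp}, take for $\hat z_j$ a mode of $\tau_j$, and take for $\hat y_j$ a minimizer of $\ell(\hat z_j,\cdot)$ over $S_j$. This runs in time polynomial in $n$ and $m$, and has the guarantee of Theorem~\ref{thm:main}(i).

\section{Related Work}
\label{sec:related}

The algorithm and the questions studied here come from \citet{CBR21}, and the notion of solution from \citet{CRB20}. Non-ambiguity is due to \citet{CST11}; see also \citet{LD14}. More recently, \citet{EMLD26} characterized when learning from partial labels is feasible, and analyzed a different estimator, based on adaptive nearest neighbors.

Exponential rates for local votes are known under a hard margin and smoothness \citep{AT07,CD14}. \citet{CBR21b} extend them to structured prediction, in a framework that includes the infimum loss. \citet{YSL26} obtain near-exponential rates for supervised nearest neighbors under a weaker margin. With full supervision, it was already understood that averaging over balls \citep{CD14} or separation of classes \citep{CV23} can stand in for a hard margin. These analyses need the labels near a point to reveal its class, and they do not address the coupling in Eq.~\eqref{eq:dis}. Theorem~\ref{thm:sharp} works by reducing to such a local vote. Theorem~\ref{thm:main} cannot, because on an unlabelled region the vote is tied.

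In semi-supervised learning, \citet{Rig07} obtains rates exponential in the number of labels by estimating clusters and voting in each. The algorithm here has no clustering step. It is closer to graph cuts \citep{BC01} and to graph total variation, whose consistency was studied by \citet{GM17}.

The feasible set of Eq.~\eqref{eq:lp} is the local polytope of graphical models \citep{WJW05}. \citet{LSV18} prove that it is tight on stable Potts instances. We derive tightness from the sampling model, for costs built from $L_2$. Lemma~\ref{lem:screen} below is a discrete form of the hole-filling argument of elliptic regularity \citep{Wid71}, and Eq.~\eqref{eq:low} uses Le Cam's two-point method.

\section{Conclusion}

Non-ambiguity is not what makes disambiguation converge exponentially fast. For a well-defined target, the deciding property is separation of classes, and under it the global optimum can be computed. Some questions remain open.
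\begin{itemize}
\item \emph{Exponents with unlabelled regions.} The constant $c$ in Theorem~\ref{thm:main} is not optimized. We do not know its best value.
\item \emph{Large output spaces.} Eq.~\eqref{eq:lp} is polynomial in $m$, which is too costly for ranking. A relaxation using the structure of the loss would be needed there.
\item \emph{Touching classes.} We do not know whether a rounding of Eq.~\eqref{eq:lp} achieves the rate of Theorem~\ref{thm:poly}, nor whether this rate is sharp for $\mathcal E$.
\end{itemize}

\appendix
\section{Proofs}
\label{app}

\paragraph{Tools.} We use two standard inequalities. By Hoeffding's inequality, for independent $D_j\in[-1,1]$, weights $w_j\geq0$ and $t>0$,
\[
\Pbb\Big(\sum_jw_j(D_j-\E D_j)\leq-t\Big)\leq\exp\Big(-\frac{t^2}{2\sum_jw_j^2}\Big).
\]
By Chernoff's bound, a binomial variable of mean $u$ is below $u/2$ with probability at most $e^{-u/8}$, and above $3u/2$ with probability at most $e^{-u/12}$. We also use that, given the inputs, the sets $S_j$ are independent.

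\subsection{Proof of Lemma~\ref{lem:pair}}
\label{proof:pair}

Suppose that $G_{zz'}=0$ on a set $E$ of positive mass, for some $z\neq z'$. Let $f$ be optimal. Choose $Y\in S$ to minimize $\ell(z,\cdot)+\ell(z',\cdot)$ when $X\in E$, and $\ell(f(X),\cdot)$ otherwise. Let $\mu$ be the law of $(X,Y)$. On $E$, the conditional risks of $z$ and $z'$ sum to $2g_*$ and are each at least $g_*$, so both equal $g_*$. By Eq.~\eqref{eq:sol}, setting $f$ to $z$ or to $z'$ on $E$ gives two solutions with the same $\mu$.

Conversely, let $(\mu,f)$ and $(\mu,f')$ be solutions with $f=z\neq z'=f'$ on a set of positive mass. On this set, almost surely,
\[
2\,\E[L_2(z,z',S)\mid X]\leq\E_\mu[\ell(z,Y)+\ell(z',Y)\mid X]=2g_*(X),
\]
so $G_{zz'}=0$ there. This proves the equivalence.

Now let $z\neq z'$. If $z\mapsto g_z(x)$ has a unique minimizer, then $G_{zz'}(x)\geq(g_z(x)+g_{z'}(x))/2-g_*(x)>0$. If $g_*(x)=0$, use $L_2(z,z',\cdot)\geq\ell_0/2$. Finally, $G_{zz'}(x)$ is at least the conditional mean of $L_2(z,z',S)-(L(z,S)+L(z',S))/2$. This variable is non-negative, and it is at least $\ell_0/2$ when $S=\Y$. \qed

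\subsection{Proof of Theorems~\ref{thm:main}(i) and~\ref{thm:lp}}
\label{proof:main}

\paragraph{Step 1: a finite partition.} Since $\nu_\X$ has no atom and $\X$ is compact, there is $r\in(0,h]$ such that every ball of radius $6r$ has mass at most $\kappa/2$. Take a maximal family $(c_u)$ of points at mutual distances at least $r$, which is finite. Let $(\X_u)$ be its Voronoi partition, with ties broken by index. Then
\[
B(c_u,r/2)\subset\X_u\subset B(c_u,r).
\]
Each cell has positive mass, and $f^*$ is constant on it. Write $u\sim v$ when $d(c_u,c_v)<3r$, so that $u\sim u$. Cells with $u\not\sim v$ are at distance at least $r$. Define
\[
\Gamma_u(z,z')=\int_{\X_u}G_{zz'}\,\mathrm d\nu_\X,\qquad
\sigma=\tfrac12\min_u\nu_\X(\X_u),
\]
and let $\gamma$ be half the smallest positive value among the $\Gamma_u(z,z')$. By Lemma~\ref{lem:pair}, $\Gamma_u(z,z')>0$ whenever $z\neq z'$.

\paragraph{Step 2: typical inputs.} Let $I_u=\{j:X_j\in\X_u\}$. Let $\mathbb D$ be the event, depending on the inputs only, that:
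\begin{enumerate}
\item[(a)] $d(x,X_j)<h$ for all $x\in\X$ and $j\in N(x)$;
\item[(b)] $I_v\subset N(x)$ whenever $x\in\X_u$ and $u\sim v$;
\item[(c)] $|I_u|\geq\sigma n$ for all $u$, and $\sum_{j\in I_u}G_{zz'}(X_j)\geq\gamma n$ whenever $\Gamma_u(z,z')>0$.
\end{enumerate}
We claim that $\Pbb(\mathbb D)\geq1-Ce^{-cn}$. For each $x$, pick $\varepsilon_x\in(0,h)$ with $\nu_\X(B(x,h-\varepsilon_x))>\kappa$, and cover $\X$ by finitely many balls $B(x,\varepsilon_x)$. Property (a) holds once each of the corresponding balls $B(x,h-\varepsilon_x)$ contains at least $\kappa n$ inputs. If $x\in\X_u$ and $u\sim v$, then $\X_v\subset B(x,5r)\subset B(c_u,6r)$. So (b) holds once each $B(c_u,6r)$ contains fewer than $\kappa n$ inputs. Together with (c), we only need finitely many averages of bounded i.i.d.\ variables to stay within fixed distances of their means. Hoeffding's inequality proves the claim.

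From now on, we condition on inputs in $\mathbb D$. By (b) and (c),
\begin{equation}\label{eq:W}
\sigma n/k\leq W_j\leq n/k\qquad\text{for all }j.
\end{equation}

\paragraph{Step 3: the relaxation is exact at $\mathbf z^*$.} Since $\sum_{i'}w_{ii'j}=\alpha_j(X_i)$ and $w_{ii'j}=w_{i'ij}$, every feasible $(\mathbf z,\mathbf y)$ satisfies
\begin{equation}\label{eq:relax}
H(\mathbf z,\mathbf y)=\sum_{i,i',j}w_{ii'j}\,\frac{\ell(z_i,y_j)+\ell(z_{i'},y_j)}2\geq J(\tau^{\mathbf z}).
\end{equation}
By (a), $\alpha_j(X_i)>0$ implies $z_i^*=z_j^*$. Writing $\tau^*=\tau^{\mathbf z^*}$, we get
\begin{equation}\label{eq:exact}
H(\mathbf z^*,\mathbf y)=\sum_jW_j\,\ell(z_j^*,y_j),\qquad
\min_{\mathbf y}H(\mathbf z^*,\mathbf y)=\sum_jW_jL(z_j^*,S_j)=J(\tau^*).
\end{equation}
Set
\[
D_j(z,z')=L_2(z,z',S_j)-L(z_j^*,S_j)\in[-1,1],\qquad Q_{ii'}(z,z')=\sum_jw_{ii'j}D_j(z,z').
\]
Then $J(\tau)-J(\tau^*)=\sum_{i,i'}\langle\tau_{ii'},Q_{ii'}\rangle$, where the bracket sums over $(z,z')$. Because $f^*$ is optimal, the conditional mean of $D_j(z,z')$ is almost surely $G_{zz'}(X_j)\geq0$. Hence the conditional mean $\bar Q_{ii'}$ of $Q_{ii'}$ is non-negative. Moreover, $Q_{ii'}$ and $\bar Q_{ii'}$ both vanish at $(z_i^*,z_{i'}^*)$, since $w_{ii'j}>0$ implies $z_i^*=z_{i'}^*=z_j^*$.

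We measure the error of $\tau$ by $V(\tau)=\sum_i(1-\tau_i(z_i^*))$.

\paragraph{Step 4: the mean grows linearly.} Let $u\sim v$, $i\in I_u$ and $i'\in I_v$. For $j\in I_u$, (b) and Eq.~\eqref{eq:W} give $w_{ii'j}\geq1/(kn)\geq1/n^2$. By (c), $\bar Q_{ii'}(z,z')\geq\gamma/n$ whenever $\Gamma_u(z,z')>0$.

Let $\bar\tau_u$ be the average of $\tau_i$ over $I_u$, and $\bar\tau_{uv}$ the average of $\tau_{ii'}$ over $I_u\times I_v$. The latter is a coupling of $\bar\tau_u$ and $\bar\tau_v$. Summing over ordered pairs of adjacent cells and dropping the other non-negative terms,
\begin{equation}\label{eq:F}
\sum_{i,i'}\langle\tau_{ii'},\bar Q_{ii'}\rangle\geq\gamma\sigma^2nF,\qquad
F=\sum_{u\sim v}\bar\tau_{uv}\big(\{(z,z'):\Gamma_u(z,z')>0\}\big).
\end{equation}

We claim that $\bar\tau_u(z)\leq F$ whenever $z$ differs from the value of $f^*$ on $\X_u$. Let $U$ be the union of the cells in the connected component of $u$ for $\sim$. Consider the map equal to $z$ on $U$ and to $f^*$ elsewhere. It is continuous, since $U$ is at distance at least $r$ from its complement, and it differs from $f^*$. By Assumption~\ref{ass:id}, it is not optimal. Hence $\Gamma_v(z,z)>0$ for some cell $v$ of the component.

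Take a path $u=u_0\sim u_1\sim\dots\sim u_T=v$ without repeated cells, with $T=0$ if $u=v$. Then
\[
\bar\tau_u(z)\leq\sum_{t<T}\ \sum_{z'\neq z}\bar\tau_{u_tu_{t+1}}(z,z')+\sum_{z'\in\Y}\bar\tau_{vv}(z,z').
\]
Indeed, the $t$-th term of the first sum is at least $\bar\tau_{u_t}(z)-\bar\tau_{u_{t+1}}(z)$, and the last sum equals $\bar\tau_v(z)$. All terms on the right are distinct terms of $F$, which proves the claim. It follows that $V(\tau)\leq nmF$, and Eq.~\eqref{eq:F} gives
\begin{equation}\label{eq:mean}
\sum_{i,i'}\langle\tau_{ii'},\bar Q_{ii'}\rangle\geq4\varepsilon V(\tau),\qquad\varepsilon=\frac{\gamma\sigma^2}{4m}.
\end{equation}

\paragraph{Step 5: fluctuations have a smaller slope.} For fixed $(i,i')$, at most $k$ weights $w_{ii'j}$ are non-zero, and each is at most $1/(\sigma kn)$ by Eq.~\eqref{eq:W}. Thus $\sum_jw_{ii'j}^2\leq1/(\sigma^2kn^2)$. By Hoeffding's inequality and a union bound, with conditional probability at least $1-n^2m^2e^{-\varepsilon^2\sigma^2k/2}$,
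\[
Q_{ii'}(z,z')\geq\bar Q_{ii'}(z,z')-\varepsilon/n\qquad\text{for all }i,i',z,z'.
\]
There is no fluctuation at $(z_i^*,z_{i'}^*)$, and $\sum_{i,i'}(1-\tau_{ii'}(z_i^*,z_{i'}^*))\leq2nV(\tau)$. On this event, Eq.~\eqref{eq:mean} therefore gives, for all feasible $\tau$ at once,
\[
J(\tau)-J(\tau^*)\geq4\varepsilon V(\tau)-2\varepsilon V(\tau)=2\varepsilon V(\tau).
\]
Since $V(\tau)=0$ forces $\tau=\tau^*$, this point is the only minimizer of $J$. By Eqs.~\eqref{eq:relax} and~\eqref{eq:exact}, a minimizer of $H$ satisfies $J(\tau^{\hat{\mathbf z}})\leq H(\hat{\mathbf z},\hat{\mathbf y})\leq J(\tau^*)$, so $\hat{\mathbf z}=\mathbf z^*$. Eq.~\eqref{eq:exact} then identifies the possible $\hat{\mathbf y}$. As $k\geq\kappa n$, this proves Theorem~\ref{thm:lp}.

\paragraph{Step 6: prediction.} Fix $x\in\X_u$, let $y=f^*(x)$, and let $z\neq y$. On the event of Step~5, every $j\in N(x)$ has $z_j^*=y$ and $\ell(y,\hat y_j)=L(y,S_j)$. Thus
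\[
\ell(z,\hat y_j)-\ell(y,\hat y_j)=\ell(z,\hat y_j)+\ell(y,\hat y_j)-2L(y,S_j)\geq2D_j(z,y).
\]
So, on that event, $f_n(x)=z$ implies $\sum_{j\in N(x)}D_j(z,y)\leq0$. Given the inputs, this sum has mean at least $\sum_{j\in I_u}G_{zy}(X_j)\geq\gamma n$. It is non-positive with probability at most $e^{-\gamma^2n^2/(2k)}\leq e^{-\gamma^2n/2}$. Altogether, for every $x$,
\[
\Pbb(f_n(x)\neq f^*(x))\leq\Pbb(\mathbb D^c)+n^2m^2e^{-\varepsilon^2\sigma^2\kappa n/2}+me^{-\gamma^2n/2}.
\]
This proves Theorem~\ref{thm:main}(i). \qed

\subsection{Proof of Theorem~\ref{thm:main}(ii)}
\label{proof:converse}

Let $K_z$ be the support of the restriction of $\nu_\X$ to $\{f^*=z\}$. These finitely many closed sets cover $\X$. If they were disjoint, the map equal to $z$ on $K_z$ would be a continuous version of $f^*$. So some $x_0$ belongs to two of them, and every ball $B(x_0,\delta)$ contains two classes of positive mass.

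For each $z$, the conditional excess risk of $z$ under $\mu^*$ is positive almost everywhere on $\{f^*\neq z\}$. Otherwise, modifying $f^*$ would contradict Assumption~\ref{ass:tie}. Hence, for each $\delta>0$, there is $e_\delta>0$ such that every map constant on $B(x_0,\delta)$ has excess risk at least $e_\delta$.

Pass to a subsequence along which $k_n/n\to\kappa\in[0,1]$, and fix $\kappa'\in(0,1)$. Since spheres have zero mass, there is $t>0$ with $\nu_\X(B(x_0,t))=\kappa'$. For small $\delta$, the numbers
\[
p_\delta=\nu_\X(B(x_0,t-\delta)),\qquad p'_\delta=1-\nu_\X(B(x_0,t+\delta))
\]
are positive, and they tend to $\kappa'$ and $1-\kappa'$ as $\delta\to0$.

Suppose that $k_n$ inputs fall in $B(x_0,t-\delta)$ and all others fall outside $B(x_0,t+\delta)$. Every $x\in B(x_0,\delta)$ is then at distance less than $t$ from the former and more than $t$ from the latter. All such $x$ have the same neighbors, so $f_n$ is constant on $B(x_0,\delta)$. Therefore
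\[
\mathcal E(f_n)\geq e_\delta\binom n{k_n}p_\delta^{\,k_n}(p'_\delta)^{n-k_n}.
\]
Take logarithms, divide by $n$, and let $n\to\infty$ along the subsequence, then $\delta\to0$. With the convention $0\log0=0$, we obtain
\[
\limsup_n n^{-1}\log\mathcal E(f_n)\geq-\kappa\log\frac\kappa{\kappa'}-(1-\kappa)\log\frac{1-\kappa}{1-\kappa'}.
\]
The right-hand side tends to $0$ as $\kappa'\to\kappa$. Since $\mathcal E(f_n)\leq1$, the result follows. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}
\label{proof:sharp}

Write $\hat g_z(x)=\sum_j\alpha_j(x)L(z,S_j)$ and $\hat\Delta_y(x)=\min_{z\neq y}\hat g_z(x)-\hat g_y(x)$. Since $\ell(z,\hat y_j)\geq L(z,S_j)$ for all $z$, we have
\begin{equation}\label{eq:vote}
\hat\Delta_y(x)>0\ \text{ and }\ \ell(y,\hat y_j)=L(y,S_j)\text{ for all }j\in N(x)\quad\Longrightarrow\quad f_n(x)=y.
\end{equation}

\paragraph{Upper bounds.} Call a point $x$ \emph{good} if its neighbors lie in $B(x,h)$ and $\hat\Delta_{f^*(x)}(x)>0$. Suppose that $x,X_1,\dots,X_n$ are all good, and let $z_i^*=f^*(X_i)$. Then $\alpha_j(X_i)>0$ implies $z_i^*=z_j^*$, so Eq.~\eqref{eq:exact} holds, and
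\[
H(\mathbf z,\mathbf y)\geq\sum_i\hat g_{z_i}(X_i)\geq\sum_i\hat g_{z_i^*}(X_i)=\min_{\mathbf y'}H(\mathbf z^*,\mathbf y').
\]
The second inequality is strict unless $\mathbf z=\mathbf z^*$. Hence $\hat{\mathbf z}=\mathbf z^*$ and $\ell(z_j^*,\hat y_j)=L(z_j^*,S_j)$ for all $j$. By Eq.~\eqref{eq:vote}, $f_n(x)=f^*(x)$.

It remains to bound the probability that one of these $n+1$ points is not good. Fix $\lambda$ with $\rho_\lambda\leq1$.

For nearest neighbors, the ball of radius $h$ around the point contains fewer than $k$ inputs with probability at most $\Pbb(\mathrm{Bin}(n,p)<k)$. This also holds at $X_i$, which lies in its own ball. Otherwise, given the inputs, the exponential Markov inequality shows that a fixed wrong label ties or wins the vote with probability at most $\rho_\lambda^k$.

For the window, let $y=f^*(x)$ and $z\neq y$. The same inequality gives
\[
\Pbb\Big(\sum_j\mathbf 1_{d(x,X_j)<h}\,\big(L(z,S_j)-L(y,S_j)\big)\leq0\Big)\leq\big(1-p(1-\rho_\lambda)\big)^n.
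\]
At the point $X_i$, conditionally on $X_i$, one of the $n$ factors is replaced by $\rho_\lambda\leq1-p(1-\rho_\lambda)$.

Union bounds and the infimum over $\lambda$ give Eqs.~\eqref{eq:knn} and~\eqref{eq:win}.

\paragraph{Lower bound.} Spread mass $p$ uniformly on $[0,1/2]$ and mass $1-p$ uniformly on $[2,5/2]$. Every ball of radius $r<1$ has mass greater than $pr$. Fix labels $y\neq y'$. On the second interval, let $S=\{y\}$. On the first, let $S=\{y,y'\}$ with probability $\eta$. Otherwise, let $S=\{y\}$ under the first distribution and $S=\{y'\}$ under the second.

Both distributions satisfy Eq.~\eqref{eq:na}. They satisfy the Lipschitz condition because labels are constant on each interval. The two laws of the sample coincide on the event that no singleton is observed on the first interval, which has probability $(1-p(1-\eta))^n$. For any map, the two excess risks sum to at least $p\ell_0$. Integrating over that event gives Eq.~\eqref{eq:low}. \qed

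\subsection{Proof of Theorem~\ref{thm:poly}(i)}
\label{proof:polyup}

The following deterministic lemma shows that errors decay geometrically as one moves into a region where the local vote is correct.

\begin{lemma}[Decay of influence]\label{lem:screen}
Fix $y\in\Y$ and a minimizer of Eq.~\eqref{eq:dis}, and write $V(I)=|\{i\in I:\hat z_i\neq y\}|$. Let $I\subset I'$ be sets of indices such that $N(X_i)\cap N(X_{i'})=\emptyset$ for all $i\in I$ and $i'\notin I'$. If $\hat\Delta_y(X_i)\geq\gamma>0$ for all $i\in I$, then $(1+\gamma)V(I)\leq V(I')$.
\end{lemma}

\begin{proof}
Build a competitor by setting $z_i=y$ for $i\in I$, and by taking $y_j$ to minimize $\ell(y,\cdot)$ over $S_j$ for $j\in\bigcup_{i\in I}N(X_i)$. Consider the change in the cost $\sum_j\alpha_j(X_i)\ell(z_i,y_j)$ of each index $i$.
\begin{itemize}
\item If $i\in I$, the new cost is $\hat g_y(X_i)$ and the old one is at least $\hat g_{\hat z_i}(X_i)$. The change is at most $-\gamma\mathbf 1_{\hat z_i\neq y}$.
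\item If $i\in I'\setminus I$, the change is at most $0$ when $\hat z_i=y$, and at most $1$ otherwise.
\item If $i\notin I'$, nothing changes.
\end{itemize}
By optimality, $0\leq-\gamma V(I)+V(I')-V(I)$.
\end{proof}

It is enough to treat large $n$. Let $\epsilon_n=n^{-b/(2b+q)}$, so that $k=\lceil\epsilon_n^{-2}\rceil$. For a constant $A$, set
\[
r=\Big(\frac{2k}{c_\mu n}\Big)^{1/q},\qquad\gamma=A\epsilon_n\sqrt{\log n},\qquad T=\Big\lceil\frac{2\log n}\gamma\Big\rceil,\qquad R=(2T+3)r.
\]
For large $n$, we have $r\leq h_1$, $\gamma\leq1$, $(1+\gamma)^T\geq2^{\gamma T}>n$ and $R\leq9r\log n/\gamma$. The inequality $2c_gR^\beta\leq\gamma$ then follows from $\gamma\geq(2c_g)^{1/(1+\beta)}(9r\log n)^b$. This holds for $A$ large enough, because $r^b=O(\epsilon_n)$ and $b\leq1/2$.

Fix $x$ with $\Delta(x)>3\gamma$, and let $y$ be the minimizer of $z\mapsto g_z(x)$. By smoothness, $g_z-g_y\geq2\gamma$ on $B(x,R)$ for all $z\neq y$. Consider the event that each of $x,X_1,\dots,X_n$ has its neighbors at distance less than $r$, and that $\hat\Delta_y\geq\gamma$ at those of them that lie in $B(x,R-r)$. By Chernoff's bound, and Hoeffding's inequality given the inputs, it fails with probability at most
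\[
(n+1)\big(e^{-k/4}+me^{-k\gamma^2/2}\big)\leq(n+1)\big(e^{-k/4}+mn^{-A^2/2}\big).
\]
This is $O(\epsilon_n^a)$ for $A$ large enough.

On this event, let $I_t=\{i:d(x,X_i)<(2t+2)r\}$ for $0\leq t\leq T$. Inputs that share a neighbor are at distance less than $2r$, so Lemma~\ref{lem:screen} applies to each pair $I_t\subset I_{t+1}$. Hence $V(I_0)\leq n(1+\gamma)^{-T}<1$, that is, $\hat z_i=y$ for all $i\in I_0$.

If $j\in N(x)$, every $i$ with $\alpha_j(X_i)>0$ lies in $I_0$. The terms of $H(\hat{\mathbf z},\cdot)$ involving $y_j$ therefore sum to $W_j\ell(y,y_j)$, so $\ell(y,\hat y_j)=L(y,S_j)$. By Eq.~\eqref{eq:vote}, $f_n(x)=y$. Integrating over $x$ gives $\mathcal P(f_n)\leq c_a(3\gamma)^a+O(\epsilon_n^a)$. \qed

\subsection{Proof of Theorem~\ref{thm:poly}(ii)}
\label{proof:polylow}

Let $\X=[0,1]^q$ with the sup norm and the uniform distribution, so that $c_\mu=h_1=1$. Let $\Y=\{0,1\}$ with the 0-1 loss. Write $x_1$ for the first coordinate of $x$. Set $k_*=n^{2b/(2b+q)}$, so that $\epsilon_n=k_*^{-1/2}=(k_*/n)^{b/q}$. All constants below depend only on $a,\beta,q$.

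\paragraph{Case $k\leq k_*$: noise.} Let $S=\{1\}$ with probability $(1+x_1^{1/a})/2$, and $S=\{0\}$ otherwise. Then $f^*=1$ and $\Delta(x)=x_1^{1/a}$. Assumption~\ref{ass:soft} holds because $1/a\geq\beta$, and $f_n$ is a plain majority vote.

Let $\xi=\epsilon_n^a$, and fix $x$ with $x_1\leq\xi$. The ball $B(x,\xi)$ has mass at least $(k_*/n)^{ab}$. Since $ab<1$, for large $n$ it contains at least $k_*$ inputs with probability at least $1/2$. In that case $\Delta(X_j)\leq2^{1/a}\epsilon_n$ for all $j\in N(x)$.

With $k$ fair coins, a strict majority of zeros has probability at least $1/4$. Under the true conditional law, the likelihood ratio of fair coins to the true law has second moment $\prod_{j\in N(x)}(1-\Delta(X_j)^2)^{-1}$. By the Cauchy--Schwarz inequality, a strict majority of zeros thus has true probability at least
\[
\frac1{16}\prod_{j\in N(x)}\big(1-\Delta(X_j)^2\big)\geq\frac1{16}\big(1-4^{1/a}/k_*\big)^{k_*}.
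\]
This is bounded away from zero for large $n$. Integrating over $x$ gives $\mathcal P(f_n)\geq c\,\epsilon_n^a$.

\paragraph{Case $k>k_*$: thin classes.} Let $\delta=1/\lceil8(n/k)^{1/q}\rceil$, so that $9^{-q}k\leq n\delta^q\leq8^{-q}k$. For a small constant $c_0\in(0,1)$, set
\[
R=c_0\,\delta^{1/(1+\beta)},\qquad T=\lceil R^{a\beta-1}\rceil,\qquad\omega=2TR\in[2R^{a\beta},4R^{a\beta}].
\]
We take $c_0$ small enough that $\omega\leq1$. Let $f^*(x)=0$ if $x_1\in((2t-1)R,2tR)$ for some $t\in\{1,\dots,T\}$, and $f^*(x)=1$ otherwise. Let
\[
\Delta(x)=\mathrm{dist}\big(x_1,\{0,R,\dots,2TR\}\big)^\beta.
\]
Take $S=\{f^*(x)\}$ with probability $\Delta(x)$, and $S=\Y$ otherwise. Then $g_z=\Delta\mathbf 1_{f^*\neq z}$ is $\beta$-H\"older with constant $1$. Since $a\beta\leq1$, for $t\leq1$,
\[
\nu_\X(\Delta\leq t)\leq\omega\min(1,2t^{1/\beta}/R)+t^{1/\beta}\leq4R^{a\beta}(2t^{1/\beta}/R)^{a\beta}+t^a\leq9t^a.
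\]
So Assumption~\ref{ass:soft} holds.

\emph{The neighbor graph.} Cut $\X$ into cubes of side $\delta$. Call \emph{block} of a cube the family of at most $37^q$ cubes within $18$ grid steps of it in every coordinate. By Chernoff's bound, with probability tending to one uniformly in $k>k_*$, every cube contains between $n\delta^q/2$ and $3n\delta^q/2$ inputs. On this event, for $x$ in a given cube:
\begin{itemize}
\item $N(x)$ contains all inputs of this cube and of the cubes touching it. Indeed, at most $\frac32 5^q8^{-q}k<k$ inputs lie within distance $2\delta$ of $x$.
\item $N(x)$ lies in the block. Indeed, the cubes within $17$ steps either cover $\X$ or contain at least $\frac12 18^q9^{-q}k\geq k$ inputs, all within distance $18\delta$ of $x$.
\end{itemize}
In particular, $W_j\leq37^q$ for all $j$.

\emph{The optimal cost is small.} Take $z_i=1$ for all $i$, and $y_j=1$ unless $S_j=\{0\}$. This costs at most $37^q|\{j:S_j=\{0\}\}|$, and the last cardinality has mean at most $n\omega R^\beta$. By Markov's inequality, for large $n$, with probability at least $1/2$ the above event holds and
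\[
H(\hat{\mathbf z},\hat{\mathbf y})\leq4\cdot37^q\,n\omega R^\beta.
\]
We work on this event.

\emph{A small cost erases the stripes.} Let $\varepsilon=37^{-q}/5$. Call a cube \emph{calm} if it contains an input $X_i$ such that at most $\varepsilon k$ indices $j\in N(X_i)$ have $\hat y_j\neq\hat z_i$. Its \emph{color} is $\hat z_i$ for one such $i$. A calm cube, and each cube touching it, contains at most $\varepsilon k$ inputs whose $\hat y_j$ differs from this color. Every cube contains more than $2\varepsilon k$ inputs, so touching calm cubes have the same color.

Call a cube \emph{quiet} if all cubes of its block are calm. For $x$ in a quiet cube, at most $37^q\varepsilon k<k/2$ neighbors disagree with the color, so $f_n(x)$ equals the color. A cube that is not calm contributes at least $\varepsilon n\delta^q/2$ to $H$. Hence at most $C_1\omega R^\beta\delta^{-q}$ cubes are not quiet, where $C_1$ depends only on $q$.

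Split the slab $\{x_1\leq\omega\}$ into \emph{rods} $[2(t-1)R,2tR]\times K$, where $1\leq t\leq T$ and $K$ is a grid cube in the last $q-1$ coordinates. There are $\omega\delta^{1-q}/(2R)$ rods, and a cube overlaps at most $2+\delta/(2R)$ of them in positive volume. The fraction of rods that overlap a cube which is not quiet is therefore at most
\[
C_1\big(4R^{1+\beta}/\delta+R^\beta\big)\leq C_1\big(4c_0^{1+\beta}+c_0^\beta\big)\leq\tfrac12,
\]
for $c_0$ small enough. Each remaining rod is covered by a chain of touching quiet cubes. So $f_n$ is constant on it, and differs from $f^*$ on half of its volume. We conclude that
\[
\mathcal P(f_n)\geq\frac\omega8\geq\frac{c_0^{a\beta}}4\,\delta^{ab}\geq c\,(k/n)^{ab/q}\geq c\,\epsilon_n^a.
\]
This completes the proof. \qed

\end{document}
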